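# Block Krylov space methods are asymptotically optimal for certified trace and log-determinant estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block Krylov estimators of $\operatorname{Tr}(A)$ and $\log\det(I+A)$ never exceed the true values. We determine, with its leading constant, the least error that any estimator with this property can reach from $m$ adaptive matrix-vector products. The result covers eigenvalues $j^{-\alpha}$ for all $\alpha>1$ and extends to a wider class of decay profiles. For power laws, the block Krylov method attains the least error with every block size $o(m)$. When $\alpha=2$, this error is $\pi^2/8$ times the sum of the eigenvalues beyond the $m$th. For $\alpha\le2$, the method is also optimal among all approximations of $A$, in every Schatten $p$-norm with $1\le p<\infty$. The exponent 2 is a threshold: below it a deep Krylov space captures more trace than a one-pass space of equal dimension, and above it less. The lower bounds follow from a non-asymptotic comparison theorem for the part of a random matrix that an adaptive algorithm has not seen.

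**Keywords** Krylov space method · Trace estimator · Log-determinant estimator · Matrix-vector complexity · Logarithmic potential

## 1 Introduction

In inverse problems and spatial statistics, a positive semi-definite matrix $A$ is often available only through products $x\mapsto Ax$, and the number of products determines the cost. If the eigenvalues decay, one can find an orthonormal matrix $Q$ with few columns, form $T=Q^*AQ$, and use
$$\operatorname{Tr}(A)\approx\operatorname{Tr}(T),\qquad \log\det(I+A)\approx\log\det(I+T).$$
These estimates are *certified*: they are lower bounds for every input and every random seed.

Saibaba, Alexanderian and Ipsen [16] obtained $Q$ by subspace iteration. Li and Zhu [11] used a block Krylov space of width $l$ and depth $q$. Their bounds involve the eigenvalues beyond a target rank $k\le l$, although the space has dimension $ql$. They left open the analysis for $l<k$, and their comparison of narrow and wide spaces of equal dimension was inconclusive. Both issues belong to one question: what is the best way to spend $m$ products?

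On the side of upper bounds, gap-free guarantees are known for large blocks [14, 18], single vectors [12] and intermediate blocks [5]. For one starting vector and a bounded spectrum, Kuijlaars [10] found the limiting distribution of the Ritz values from Rakhmanov's constrained energy problem [15]. These results describe Krylov methods and do not exclude better algorithms.

Lower bounds for adaptive algorithms mainly use two devices. One is that the unseen block of a Gaussian or Wishart matrix is again Gaussian or Wishart [3, 17]. The other simulates $m$ adaptive products by about $m^2$ Krylov products [1, 6, 7]. Recently, Zhang et al. [19] determined the worst-case cost of rank-$k$ approximation up to logarithms. These arguments choose their own hard spectra. For the error at a prescribed decay and a given budget, we know of no earlier sharp lower bound.

In this paper we prove such bounds and show that the algorithm of [11] attains them. The main new tool is Theorem 3.5. It replaces the Wishart identity of [3] by an inequality that holds for a large family of invariant ensembles, including ensembles with power-law spectra. Unbiased estimators such as Hutch++ [13] add a Monte Carlo correction and are not certified, so our bounds concern only their low-rank stage.

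Section 2 gives the assumptions and tools. Section 3 states and proves the error bounds. Section 4 evaluates the constants, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Assumptions

Matrices are real ($\beta=1$) or complex ($\beta=2$), and arithmetic is exact. Gaussian matrices have independent standard entries in the same field. The Schatten $p$-norm is $\|\cdot\|_p$. The positive constants $c,C$ do not depend on $m$. We identify a measure with its density.

We consider a sequence $A=A_m$ of positive semi-definite matrices of order $n=n(m)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The sequence has *profile* $\sigma$ if
$$\frac1m\sum_jf(\lambda_j)\to\int f\,d\sigma\tag{2.1}$$
for all continuous $f$ on $[0,\infty)$ with $|f(x)|\le C\log(1+x)$. It is *$d$-separated*, where $d=d(m)$, if for each $a>0$ there is $c>0$ such that, for large $m$,
$$\lambda_i-\lambda_j\ge c\,(j-i)/m\quad\text{whenever } \lambda_j\ge a\text{ and } j-i\ge d.\tag{2.2}$$

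A profile is *admissible of type* $\theta\in\{1,2\}$ if it has infinite mass, $\int\log(1+x)\,d\sigma<\infty$, and
$$\sigma(x)=x^{1/2-\theta}h(x),\qquad h(x)=\int_{[0,\infty]}\frac{1+t}{x+t}\,d\nu(t)\tag{2.3}$$
for a finite positive measure $\nu$. That is, $h$ is a Stieltjes function. Such a density $\sigma$ is decreasing, and the normalized eigenvalue counts converge uniformly away from zero. Hence every sequence with an admissible profile is $d$-separated for some $d=o(m)$.

The main example is $\lambda_j=(m/j)^\alpha$, with $\alpha>1$ and $n/m\to\infty$. It is 1-separated and has profile $\gamma x^{-1-\gamma}$, where $\gamma=1/\alpha$. Since $x^{-r}$ is a Stieltjes function for $0\le r\le1$, this profile has type 1 when $\alpha\ge2$ and type 2 when $\alpha\le2$. Another example of type 1 is $\lambda_j=\sinh^{-2}(j/2m)$, whose tail is geometric. Its profile is $x^{-1}(1+x)^{-1/2}$.

We will select eigenvalues in the following way. Let $\sigma'\le\sigma$ be a positive measure on an interval bounded away from zero, with smaller mass than $\sigma$ has there. By (2.1) on finer and finer partitions, we can choose any prescribed number $m\sigma'(\mathbb R)+O(1)$ of eigenvalues in that interval so that $m^{-1}\sum\delta_{\lambda_j}\to\sigma'$ weakly.

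### 2.2 Logarithmic potentials

Let $\mathcal M$ be the class of finite signed measures $\zeta$ with density in $L^{3/2}(\mathbb R)$ and $\int\log(1+|x|)\,d|\zeta|<\infty$. Put
$$u_\zeta(x)=\int\log|x-y|\,d\zeta(y),\qquad \mathcal E(\zeta)=\int u_\zeta\,d\zeta,\qquad \Delta(x)=\prod_{i<j}|x_i-x_j|.$$
The potential $u_\zeta$ is continuous and grows at most logarithmically. Let $\omega_b(x)=1/(\pi\sqrt{x(b-x)})$ be the arcsine law on $[0,b]$. Its potential equals $\log(b/4)$ on $[0,b]$ and is larger elsewhere.

The first lemma splits a profile into a captured part $\mu$ and a residual part $\rho$. Such superpositions of arcsine laws are familiar from [4].

**Lemma 2.1.** *An admissible profile can be written as $\sigma=\int_0^\infty\omega_b\,w(b)\,db$ with $w>0$, and there is a unique $b_*>0$ with $\int_{b_*}^\infty w=1$. Define*
$$\mu=\int_{b_*}^\infty\omega_b\,w(b)\,db,\qquad \rho=\sigma-\mu=\int_0^{b_*}\omega_b\,w(b)\,db.$$

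*(a) We have $\mu\in\mathcal M$, and there is a constant $F$ such that $u_\mu\ge F$, with equality on $[0,b_*]=\operatorname{supp}\rho$.*

*(b) There are probability measures $\mu'$, each compactly supported in $(0,\infty)$ and satisfying $\mu'\le(1-\delta)\sigma$ for some $\delta>0$, with $\mathcal E(\mu')$ arbitrarily close to $\mathcal E(\mu)$.*

*Proof.* By (2.3), $\sqrt x\,\sigma(x)$ is completely monotone. It vanishes at infinity, so Bernstein's theorem makes it a positive mixture of the functions $e^{-tx}$, $t>0$. The representation follows from
$$x^{-1/2}e^{-tx}=\int_0^\infty\omega_b(x)\sqrt{\pi t}\,e^{-tb}\,db.$$
The weight $w$ has infinite mass and $\int_b^\infty w\le2\sigma((b/2,\infty))<\infty$, so $b_*$ exists. Part (a) follows from the potential of $\omega_b$ and from $\|\omega_b\|_{L^{3/2}}=Cb^{-1/3}$.

For (b), replace $b_*$ by $b'<b_*$ in the definition of $\mu$, which gives a mass greater than one. Restrict this measure to $[1/R,R]$ and normalize it. Let $R\to\infty$ and then $b'\uparrow b_*$, using dominated convergence. ∎

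The second lemma is a form of the usual large deviation estimate for Vandermonde determinants [2].

**Lemma 2.2.** *Let $\zeta\in\mathcal M$ with $\zeta(\mathbb R)>0$, and let $N=r\zeta(\mathbb R)+O(1)$ as $r\to\infty$.*

*(a) For each real $f\in C_c^\infty(\mathbb R)$ there is $c_f>0$, depending only on $f$, such that uniformly in $x\in\mathbb R^N$,*
$$\log\Delta(x)^2\le2r\sum_iu_\zeta(x_i)-r^2\mathcal E(\zeta)-c_f\Big(\sum_if(x_i)-r\!\int\! f\,d\zeta\Big)^2+C\sum_i\log(1+|x_i|)+o(r^2).$$

*(b) If $x_i-x_{i+1}\ge c/r$ and $r^{-1}\sum\delta_{x_i}\to\zeta$ weakly, then $\log\Delta(x)^2\ge r^2\mathcal E(\zeta)-o(r^2)$.*

*Proof.* (a) The last two terms absorb a change of $r$ by $O(1)$. We may therefore assume that $\xi=r^{-1}\sum\delta_{x_i}-\zeta$ has mass zero. Put $\eta=1/r$ and
$$k_\eta(x)=\tfrac12\log(x^2+\eta^2)=\log\eta+\int_0^\infty(1-\cos tx)e^{-\eta t}\,\frac{dt}t.$$
Then $\log\Delta^2\le\sum_{i,j}k_\eta(x_i-x_j)+N\log r$, and the double sum equals
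$$2r\sum_i(k_\eta*\zeta)(x_i)-r^2\int(k_\eta*\zeta)\,d\zeta-r^2\int_0^\infty|\hat\xi(t)|^2e^{-\eta t}\,\frac{dt}t.$$
Since $\|k_\eta-\log|\cdot|\|_{L^3}=C\eta^{1/3}$, Hölder's inequality gives $k_\eta*\zeta\to u_\zeta$ uniformly.

Let $f_\eta$ have Fourier transform $\hat f(t)e^{-\eta|t|/2}$. By the Cauchy–Schwarz inequality, the last integral is at least $c_f(\int f_\eta\,d\xi)^2$, where $c_f^{-1}=1+\int_0^\infty t|\hat f|^2dt$. Finally, $f_\eta\to f$ uniformly and $\xi$ has bounded total variation.

(b) Let $k(t)$ be $\log|t|$ truncated to the range $[\log\epsilon,-\log\epsilon]$. Then $\log|t|\ge k(t)-\log^+(\epsilon/|t|)$, and
$$\sum_{i\ne j}\log^+\frac\epsilon{|x_i-x_j|}\le2N\sum_{j\ge1}\log^+\frac{\epsilon r}{cj}\le\frac{2N\epsilon r}c.$$
Apply weak convergence to the bounded kernel $k$, and then let $\epsilon\to0$. ∎

### 2.3 Adaptive algorithms and the Nyström approximation

An *algorithm with $m$ products* chooses $x_1,\dots,x_m$ and receives $Ax_1,\dots,Ax_m$. Each query and the output may depend measurably on a random seed and on all earlier answers. There is no other restriction.

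For $X=(x_1,\dots,x_m)$, let $A\langle X\rangle=AX(X^*AX)^\dagger X^*A$ be the Nyström approximation. Its residual $S=A-A\langle X\rangle$ satisfies
$$y^*Sy=\min_{x\in\operatorname{range}(X)}(y-x)^*A(y-x).\tag{2.4}$$

Put $\phi_z(x)=z^{-1}\log(1+zx)$ for $z>0$, and $\phi_0(x)=x$. Then $\operatorname{Tr}\phi_z(A)$ covers both the trace and the log-determinant. An estimate is *certified* if it is at most $\operatorname{Tr}\phi_z(A)$ for every positive semi-definite input and every seed. An approximation $\widehat A$ is certified if $\widehat A\preceq A$ always holds.

The inputs $A$ and $A\langle X\rangle$ produce the same answers. Hence a certified estimate is at most $\operatorname{Tr}\phi_z(A\langle X\rangle)$, and a certified approximation satisfies $\widehat A\preceq A\langle X\rangle$.

## 3 Algorithms and error analysis

### 3.1 Algorithm

**Algorithm 1** (Randomized block Krylov space method [11]). Given $A$, a depth $q$ and an $n\times l$ Gaussian matrix $\Omega$:

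1. Form $K_q=(A\Omega,A^2\Omega,\dots,A^q\Omega)$.
2. Compute an orthonormal basis $Q$ of $\operatorname{range}(K_q)$.
3. Return $T=Q^*AQ$.

The blocks $A\Omega,\dots,A^{q+1}\Omega$ determine $AQ$. Thus $(q+1)l$ products give both $T$ and $A\langle Q\rangle$.

### 3.2 Error bounds

In the first three statements, $\sigma$ is admissible of type $\theta$, $\rho$ is given by Lemma 2.1, $1\le p<\infty$, and $0\le z_m\to z<\infty$.

**Theorem 3.1** (Expectation bounds). *Let $q\to\infty$ and $ql/m\to1$. Let $A$ have profile $\sigma$ and be $d$-separated with $d\le\lceil l/4\rceil$. Then Algorithm 1 satisfies*
$$\begin{aligned}
\mathbb E[\operatorname{Tr}(A)-\operatorname{Tr}(T)]&=m\int x\,d\rho+o(m),\\
\mathbb E[\operatorname{Tr}\phi_{z_m}(A)-\operatorname{Tr}\phi_{z_m}(T)]&\le m\int\phi_z\,d\rho+o(m),\\
\mathbb E\|A-A\langle Q\rangle\|_p^p&\le m\int x^p\,d\rho+o(m).
\end{aligned}$$

This is the counterpart, for blocks and unbounded profiles, of Kuijlaars' description of the Lanczos method [10]. Our main result is that no algorithm leaves a smaller residual spectrum than $\rho$, at any level.

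**Theorem 3.2** (Lower bound for all algorithms). *Let $(\lambda_j)$ be 1-separated spectra with profile $\sigma$. Fix $\epsilon>0$ and an integer $\kappa\ge1$. There are $c>0$ and random positive semi-definite matrices $A$ with*
$$\lambda_j\le\lambda_j(A)\le(1+e^{-\sqrt m})\lambda_j\quad\text{for all }j,$$
*such that for large $m$, every algorithm with $m$ products satisfies*
$$\#\{j:\lambda_j(S)>x\}\ge m\big(\rho((x,\infty))-\epsilon\big)\quad\text{for all }x\ge\epsilon\tag{3.1}$$
*with probability at least $1-e^{-cm^2}$. If $\theta=2$, the same holds with $S$ replaced by $PAP$, where $P$ is any orthogonal projector of corank at most $\kappa m$ returned by the algorithm.*

**Corollary 3.3** (Optimality). *Fix $\delta>0$. If $\epsilon$ is small enough and $\kappa$ large enough, then on the matrices of Theorem 3.2 every algorithm with $m$ products obeys the following bounds with probability at least $1-e^{-cm^2}$.*

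*(a) An approximation $\widehat A$ has $\|A-\widehat A\|_p^p\ge m(\int x^p\,d\rho-\delta)$ if it is certified. If $\theta=2$, this holds for an arbitrary output $\widehat A$, of any rank.*

*(b) A certified estimate of $\operatorname{Tr}\phi_{z_m}(A)$ has error at least $m(\int\phi_z\,d\rho-\delta)$, provided that $z=0$ or $\theta=2$. For all $z$ and $\theta$, this bound holds for estimates $\operatorname{Tr}\phi_{z_m}(Q^*AQ)$ with $Q$ orthonormal and in the span of the queries.*

For power laws the constants are explicit. Let $M_r=\Gamma(r+\frac12)/(\sqrt\pi\,\Gamma(r+1))$ be the $r$th moment of $\omega_1$, and put
$$c_{\alpha,p}=\frac{M_p}{M_{1/\alpha}^{\alpha p}},\qquad d_\alpha=(\alpha-1)\Big(\frac{v}{\sin v}\Big)^\alpha\tan v\quad\text{with } v=\frac\pi{2\alpha},\qquad \tau_p=\sum_{j>m}j^{-\alpha p}.$$

**Theorem 3.4** (Power laws). *Let $\alpha>1$ and $n/m\to\infty$. Consider the Hermitian matrices with $j^{-\alpha}\le\lambda_j(A)\le(1+e^{-\sqrt m})j^{-\alpha}$. Errors are expected errors in the worst case over this class.*

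*(a) The least error of a certified estimate of $\operatorname{Tr}(A)$, or of $\log\det(I+A)$, from $m$ products is $(1+o(1))c_{\alpha,1}\tau_1$.*

*(b) The least value of $\mathbb E\|A-\widehat A\|_p^p$ over certified approximations from $m$ products is $(1+o(1))c_{\alpha,p}\tau_p$. If $\alpha\le2$, this is also the least value over all approximations from $m$ products.*

*(c) Algorithm 1 attains the values in (a) and (b) with any $l=o(m)$ and $q=\lfloor m/l\rfloor-1$.*

*(d) With $q=1$ and $l=m$, the trace error of Algorithm 1 is $(1+o(1))d_\alpha\tau_1$. The difference $c_{\alpha,1}-d_\alpha$ has the sign of $\alpha-2$, and $c_{2,1}=d_2=\pi^2/8$.*

For comparison, the expectation bound for the trace in [11] is at least $\sum_{j>l}\lambda_j$. On these matrices it exceeds the true error by a factor of order at least $q^{\alpha-1}$.

Part (d) compares spaces of equal dimension. The basis of $\operatorname{range}(A\Omega)$ costs $m$ products, so (d) also shows that the last sentence of Theorem 3.2 fails for every $\alpha>2$. There is no conflict with (a), because forming $T$ from this basis costs $m$ more products.

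### 3.3 Proofs

#### 3.3.1 Structural bound for adaptive algorithms

We use the FKG inequality in the following form [9]. Suppose that a probability density $\pi$ on a product of intervals satisfies $\pi(s\vee s')\pi(s\wedge s')\ge\pi(s)\pi(s')$. Then coordinatewise nondecreasing functions have nonnegative covariance under $\pi$, whenever the covariance exists.

**Theorem 3.5** (Structural bound). *Let $a\ge0$ and $V\in C^1(a,\infty)$, with $x^\theta V'(x)$ concave for some $\theta\in\{1,2\}$. Let $A$ be a random Hermitian matrix of order $n$ with density proportional to $e^{-\operatorname{Tr}V(A)}$ on $\{A\succ aI\}$. Let a deterministic algorithm make $m$ orthonormal queries $X$.*

- *If $\theta=1$, let $s$ list the $N=n-m$ nonzero eigenvalues of $S$ in decreasing order.*
- *If $\theta=2$, let the algorithm also choose an orthonormal $n\times N$ matrix $Y$ with $Y^*AX=0$, and let $s$ list the eigenvalues of $Y^*AY$ in decreasing order.*

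*Put $k=n-m-N$. Let $s^\circ$ have density proportional to the following function, assumed integrable:*
$$\Delta(s)^\beta\prod_is_i^{\beta k}e^{-V(s_i)},\qquad s_1>\dots>s_N>a.\tag{3.2}$$
*Then $\mathbb E\varphi(s)\ge\mathbb E\varphi(s^\circ)$ for every bounded, measurable, coordinatewise nondecreasing $\varphi$. If $a=0$ and $x^\theta V'(x)$ is affine, then $s$ and $s^\circ$ have the same law.*

*Proof.* Complete $X$ to a unitary matrix $(X,X_\perp)$. For a GOE or GUE matrix, $X_\perp^*AX_\perp$ is a GOE or GUE matrix independent of the answers. This follows by induction from invariance, because each query reveals one column of the remaining block; see [17]. Our law has a density with respect to the Gaussian law. Bayes' formula therefore shows that, given the answers, $X_\perp^*AX_\perp$ has density proportional to
$$e^{-\operatorname{Tr}V(A)}\mathbf 1_{\{A\succ aI\}}.\tag{3.3}$$
The same is true of its translate $B$ defined by $S=X_\perp BX_\perp^*$.

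We next condition on everything except $s$. In both cases this will give
$$A=A_0+\sum_is_iw_iw_i^*,\qquad A_0y_i=0,\qquad y_i^*w_j=\delta_{ij},\tag{3.4}$$
with $A_0,w_i,y_i$ fixed. Since $X^*AX$ is nonsingular, the inner product pairs $\operatorname{range}(X)^\perp$ nondegenerately with $\operatorname{range}(AX)^\perp=\ker A\langle X\rangle$.

If $\theta=1$, condition on the unit eigenvectors $w_i$ of $S$ for its nonzero eigenvalues. Take $A_0=A\langle X\rangle$, and let $y_i$ be the dual basis of $\ker A_0$.

If $\theta=2$, complete $Y$ to an orthonormal basis $U=(Z,Y)$ of $\operatorname{range}(AX)^\perp$, and put $W=X_\perp(U^*X_\perp)^{-1}$. Then $S=W(U^*AU)W^*$, so $U^*AU$ is an invertible linear image of $B$. Write
$$U^*AU=\begin{pmatrix}D&0\\0&0\end{pmatrix}+\begin{pmatrix}G\\I\end{pmatrix}M\begin{pmatrix}G\\I\end{pmatrix}^*,\qquad M=Y^*AY.$$
The change of variables to $(D,G,M)$ has Jacobian $\det(M)^{\beta k}$. Condition on $D$, $G$ and the unit eigenvectors $o_i$ of $M$. Since $Y^*W=(0,I)$, (3.4) holds with
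$$A_0=A\langle X\rangle+W\operatorname{diag}(D,0)W^*,\qquad w_i=W\begin{pmatrix}G\\I\end{pmatrix}o_i,\qquad y_i=Yo_i.$$

In both cases, Weyl's integration formula and (3.3) show that the conditional density of $s$ is proportional to (3.2) multiplied by
$$H(s)=\exp\Big(\sum_iV(s_i)-\operatorname{Tr}V(A(s))\Big)\mathbf 1_{\{A(s)\succ aI\}}.$$

We claim that $H$ is nondecreasing in each $s_i$. This is clear for the indicator. By (3.4), $Ay_i=s_iw_i$. Moreover, $\|w_i\|=1$ if $\theta=1$, and $\|y_i\|=1$ if $\theta=2$. In either case $e_i=(A/s_i)^{-\theta/2}w_i$ is a unit vector with $e_i^*Ae_i=s_i$. In particular, $A\succ aI$ implies $s_i>a$. Jensen's inequality for the spectral measure of $e_i$ gives
$$\frac{\partial}{\partial s_i}\operatorname{Tr}V(A)=w_i^*V'(A)w_i=s_i^{-\theta}\,e_i^*A^\theta V'(A)e_i\le V'(s_i).$$
This proves the claim. If $a=0$ and $x^\theta V'$ is affine, then $H$ is constant.

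Finally, (3.2) is a product of functions of one variable and of the factors $(s_i-s_j)_+^\beta$, $i<j$. Each of these factors is a log-concave function of a difference, so it satisfies the FKG condition. Hence
$$\mathbb E[\varphi(s^\circ)H(s^\circ)]\ge\mathbb E\varphi(s^\circ)\,\mathbb EH(s^\circ).$$
Divide by $\mathbb EH(s^\circ)$ and average over the conditioning. ∎

#### 3.3.2 Lower bounds

*Proof of Theorem 3.2.* We fix the seed. If $\theta=1$, we set $\kappa=0$ in what follows. By monotonicity it suffices to prove (3.1), with $\epsilon/2$ in place of $\epsilon$ on the right, at each point $x_0$ of a finite grid. Fix such a point. Choose $f\in C_c^\infty(x_0,\infty)$ with $0\le f\le1$ and $\int f\,d\rho\ge\rho((x_0,\infty))-\epsilon/4$. The construction below works for every sufficiently small $a>0$, so one value of $a$ serves the whole grid.

*Step 1: the ensemble.* On $(a,\infty)$ define
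$$\sigma_a(x)=\sqrt{1-a/x}\;\sigma(x),\qquad V(x)=\beta m\,u_{\sigma_a}(x)+\sqrt m\,\log x.$$
We check that $x^\theta V'(x)$ is concave. By (2.3), $\sigma_a$ is a positive mixture of the densities $\sqrt{y-a}/(y^\theta(y+t))$. We have
$$\frac{x^\theta}{y^\theta(x-y)}=\frac1{x-y}+\sum_{i=1}^\theta\frac{x^{i-1}}{y^i},\qquad \mathrm{p.v.}\!\int_a^\infty\frac{\sqrt{y-a}\,dy}{(y+t)(x-y)}=-\frac{\pi\sqrt{a+t}}{x+t}.$$
The integral is evaluated by the substitution $y=a+r^2$ and partial fractions. Thus each component contributes an affine function plus a concave function to $x^\theta u_{\sigma_a}'(x)$. The component $t=\infty$ is a limit of these. The term $\sqrt m\log x$ contributes an affine function.

Let $A_1$ have order $n_1=\lfloor m\sigma_a(\mathbb R)\rfloor$ and the law in Theorem 3.5. Here and below we use
$$\Big(\int_a^\infty(1+x)^Cx^{-\sqrt m}dx\Big)^{O(m)}\le e^{o(m^2)}.\tag{3.5}$$
By Lemma 2.2(a) and (3.5), the normalizing constant of the eigenvalue density of $A_1$ satisfies
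$$\int\Delta(x)^\beta e^{-\sum V(x_i)}dx\le\exp\Big(-\frac{\beta m^2}2\big[\mathcal E(\sigma_a)+o(1)\big]\Big).\tag{3.6}$$

*Step 2: the comparison law is concentrated near $\rho$.* Let $\chi_a(x)=\sqrt a/(\pi x\sqrt{x-a})$ on $(a,\infty)$. This is the image of $\omega_{1/a}$ under $x\mapsto1/x$, so $u_{\chi_a}(x)=\log x$ for $x\ge a$. Put $\zeta=\sigma_a-\kappa\chi_a$ and $k=\kappa m$. Then $N=n_1-m-k=m(\zeta-\mu)(\mathbb R)+O(1)$, which is positive for small $a$. The function (3.2) becomes
$$\pi(s)=\Big(\Delta(s)^2e^{-2m\sum u_\zeta(s_i)}\Big)^{\beta/2}\prod_is_i^{-\sqrt m}.$$

Since $\zeta-\mu\le\rho$, Lemma 2.1(a) gives
$$-2F(\zeta-\mu)(\mathbb R)-\mathcal E(\zeta-\mu)=\mathcal E(\mu)-\mathcal E(\zeta)+2\int(u_\mu-F)\,d(\zeta-\mu)\le\mathcal E(\mu)-\mathcal E(\zeta).$$
Let $\mathcal B$ be the set where $|m^{-1}\sum f(s_i)-\int f\,d(\zeta-\mu)|\ge\epsilon/8$, and put $\eta=c_f\epsilon^2/192$. Apply Lemma 2.2(a) to $\zeta-\mu$. Together with $u_\mu\ge F$ and (3.5), it yields
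$$\int_{\mathcal B}\pi\le\exp\Big(\frac{\beta m^2}2\big[\mathcal E(\mu)-\mathcal E(\zeta)-3\eta+o(1)\big]\Big).\tag{3.7}$$

We now bound the total integral from below. Take $\mu'$ from Lemma 2.1(b). Let $\chi_1'$ be the normalized restriction of $\chi_1$ to a large compact subinterval of $(1,\infty)$. Choose them so that
$$\mathcal E(\mu')+\kappa^2\mathcal E(\chi_1'-\chi_1)\ge\mathcal E(\mu)-\eta.$$
Let $\chi_a'$ be the image of $\chi_1'$ under $x\mapsto ax$, and put $\rho'=\sigma_a-\mu'-\kappa\chi_a'$.

For small $a$, the density $\rho'$ is nonnegative. Indeed, $\mu'$ and $\chi_a'$ then have disjoint supports, and $\mu'\le\sigma_a$. If $\kappa>0$, then $\theta=2$, and on the support of $\chi_a'$ we have $\chi_a'\le C/a$ and $\sigma_a\ge ca^{-3/2}$.

The energy of a measure of mass zero is invariant under dilation. Therefore
$$\mathcal E(\zeta-\rho')=\mathcal E(\mu')+2\kappa\int u_{\mu'}\,d(\chi_a'-\chi_a)+\kappa^2\mathcal E(\chi_1'-\chi_1)\ge\mathcal E(\mu)-2\eta$$
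for small $a$, because the middle term tends to zero by dominated convergence.

Apply Jensen's inequality with $N$ independent points drawn from the bounded density $\rho'/\rho'(\mathbb R)$. Ordering the points costs only a factor $N!=e^{o(m^2)}$. We obtain
$$\log\int\pi\ge\frac{\beta m^2}2\Big[\mathcal E(\rho')-2\int u_\zeta\,d\rho'-o(1)\Big]=\frac{\beta m^2}2\big[\mathcal E(\zeta-\rho')-\mathcal E(\zeta)-o(1)\big].$$
With (3.7), this gives $\mathbb P(s^\circ\in\mathcal B)\le e^{-cm^2}$.

For small $a$ we also have $\int f\,d(\zeta-\mu)\ge\int f\,d\rho-\epsilon/8$. Outside $\mathcal B$ it follows that
$$\#\{i:s_i>x_0\}\ge m\big(\rho((x_0,\infty))-\epsilon/2\big).\tag{3.8}$$
This event is increasing in $s$. By Theorem 3.5, it has probability at least $1-e^{-cm^2}$ for every algorithm applied to $A_1$.

*Step 3: prescribing the spectrum.* Select $n_1$ of the given $\lambda_j$ in $(a,\infty)$ with limiting measure $\sigma_a$, as in Section 2.1. Let $\mathcal G$ be the event that $A_1$ has one eigenvalue in each of the corresponding intervals $[\lambda_j,\lambda_j+ae^{-\sqrt m}]$.

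This box has volume $e^{-O(m^{3/2})}$. Uniformly on it, Lemma 2.2(b) gives $\log\Delta^2\ge m^2\mathcal E(\sigma_a)-o(m^2)$. Also, (2.1) makes $\log(1+x)$ uniformly integrable, so $\sum V(x_i)=\beta m^2\mathcal E(\sigma_a)+o(m^2)$ on the box. By (3.6), $\mathbb P(\mathcal G)\ge e^{-o(m^2)}$. Thus the probability bound for (3.8) survives conditioning on $\mathcal G$, with a smaller $c$.

Let $A=A_1\oplus A_2$, where $A_1$ is conditioned on $\mathcal G$ and $A_2$ is diagonal with the unselected eigenvalues. This matrix has the required spectrum. An algorithm for $A$ can be simulated by $m$ orthonormal queries $X_1$ to $A_1$ whose span contains the first components of all its queries.

If $\theta=1$, (2.4) gives $S\succeq(A_1-A_1\langle X_1\rangle)\oplus0$, and we are done. If $\theta=2$, choose $Y$ with $N$ orthonormal columns in the first summand, orthogonal to $A_1X_1$ and to $\ker P$. Then
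$$Y^*SY=Y^*PAPY=Y^*A_1Y,$$
and Cauchy interlacing completes the proof. ∎

*Proof of Corollary 3.3.* Let $g$ be increasing and smooth on $(0,\infty)$ with $g(0)=0$. If $S$ satisfies (3.1), then
$$\operatorname{Tr}g(S)\ge m\int_\epsilon^\infty\big(\rho((x,\infty))-\epsilon\big)_+g'(x)\,dx.$$
The integral tends to $\int g\,d\rho$ as $\epsilon\to0$. This limit is unchanged if we discard $\lceil\epsilon m\rceil$ eigenvalues or lower all of them by $\epsilon$. So it suffices to compare each error with $S$ or $PAP$.

(a) If $\widehat A$ is certified, then $A-\widehat A\succeq S$. Now let $\theta=2$ and let $\widehat A$ be arbitrary. Take $\kappa$ even, and let $\ker P$ be spanned by the $\kappa m$ leading right singular vectors of $\widehat A$. We may assume that $\|A-\widehat A\|_p^p\le m\int x^p\,d\rho$. Weyl's inequality then bounds the spectral norm of $\widehat AP$ by
$$\lambda_{\kappa m/2+1}(A)+\Big(\frac2\kappa\int x^p\,d\rho\Big)^{1/p},$$
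which is at most $\epsilon$ for large $\kappa$. Hence the $j$th singular value of $A-\widehat A$ is at least $\lambda_j(PAP)-\epsilon$.

(b) Write $\widehat A=A\langle X\rangle$. The error of a certified estimate is at least $\operatorname{Tr}\phi_{z_m}(A)-\operatorname{Tr}\phi_{z_m}(\widehat A)$. Put $k=\lceil\epsilon m\rceil$. By $\widehat A\preceq A$ and Ky Fan's inequality, this difference is at least
$$\frac{\sum_{j>k}(\lambda_j(A)-\lambda_j(\widehat A))}{1+z_m\lambda_{k+1}(A)}\ge\frac{\sum_{j>k}\lambda_j(S)}{1+z_m\lambda_{k+1}(A)}.$$
Since $\lambda_{k+1}(A)=O(1)$, the case $z=0$ follows.

If $z>0$ and $\theta=2$, let $P$ project onto $\ker\widehat A$. Then $(I+z_m\widehat A)^{-1}\succeq P$ and $PSP=PAP$, so
$$\frac{\det(I+z_mA)}{\det(I+z_m\widehat A)}=\det\big(I+z_mS^{1/2}(I+z_m\widehat A)^{-1}S^{1/2}\big)\ge\det(I+z_mPAP).$$

Finally, let $Q$ lie in the span of the queries. The ratio $\det(I+z_mA)/\det(I+z_mQ^*AQ)$ is the determinant of a Schur complement of $I+z_mA$. By (2.4), it is at least $\det(I+z_mS)$. ∎

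#### 3.3.3 Expectation bounds

*Proof of Theorem 3.1.* Replacing $m$ by $ql$ preserves the hypotheses, so let $m=ql$. By invariance of $\Omega$, we may take $A$ diagonal. Let $g_j$ be the rows of $\Omega$, let $t_j=(QQ^*)_{jj}$, and put $\psi(x)=x^2/(1+x)^2$. By (2.1),
$$\operatorname{Tr}\psi(A)\le\log\det(I+A)\le Cm.\tag{3.9}$$

We will prove that
$$\frac1m\sum_jf(\lambda_j)\,\mathbb E(1-t_j)\to\int f\,d\rho\tag{3.10}$$
for continuous $f$ with $|f(x)|\le C(x+x^p)$. The theorem follows from this. The choice $f(x)=x$ gives the trace formula. With $P=I-QQ^*$, Jensen's inequality and (2.4) give
$$\operatorname{Tr}\phi_{z_m}(T)\ge\sum_j\phi_{z_m}(\lambda_j)t_j,\qquad \|A-A\langle Q\rangle\|_p^p\le\operatorname{Tr}(PAP)^p\le\sum_j\lambda_j^p(1-t_j).$$
Moreover, $\phi_{z_m}(x)/x\le1$ converges to $\phi_z(x)/x$ uniformly on bounded intervals.

*Step 1: minors.* For a set $J$ of $m$ indices, let $K_J$ consist of the corresponding rows of $K_q$. Laplace expansion and the orthogonality of distinct Gaussian monomials give
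$$\mathbb E|\det K_J|^2=\prod_{j\in J}\lambda_j^2\sum_{(J_1,\dots,J_l)}\prod_{i=1}^l\Delta(\lambda_{J_i})^2.\tag{3.11}$$
The sum runs over the ordered partitions of $J$ into sets of size $q$.

Take $\mu'$ from Lemma 2.1(b). Select a set $J^*$ of $m$ eigenvalues, in a compact subinterval of $(0,\infty)$, with limiting measure $\mu'$. Divide $J^*$ into $q$ consecutive groups of $l$ indices. Consider the partitions in which each $J_i$ takes one index from each group, using the first $\lfloor l/2\rfloor$ positions exactly when $i\le\lfloor l/2\rfloor$.

There are $(\lfloor l/2\rfloor!\,\lceil l/2\rceil!)^q\ge(l/2e)^m$ such partitions. In each of them, the indices of $J_i$ differ by at least $\lceil l/2\rceil\ge d$. So the eigenvalues in $J_i$ have gaps of at least $c/q$, and their distribution tends to $\mu'$. Lemma 2.2(b) yields
$$\log\mathbb E|\det K_{J^*}|^2\ge m\log l+mq\big(\mathcal E(\mu')-o(1)\big).\tag{3.12}$$
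In particular, $K_q$ has full column rank almost surely.

For a positive semi-definite $B\ne0$ and a Gaussian row $g$, concavity of the logarithm gives $\mathbb E\log(gBg^*)\ge\log\operatorname{Tr}B+\mathbb E\log|g_{(1)}|^2\ge\log\operatorname{Tr}B-2$, where $g_{(1)}$ is one entry. The determinant of $K_{J^*}$ is linear in each of its $m$ Gaussian rows $g_j$. Integrating them one at a time, we get
$$\mathbb E\log|\det K_{J^*}|^2\ge\log\mathbb E|\det K_{J^*}|^2-2m.\tag{3.13}$$

*Step 2: the bulk of the spectrum.* Given $\Omega$, draw $J$ with probability $|\det K_J|^2/\det(K_q^*K_q)$. By the Cauchy–Binet formula, this is a probability law and $\mathbb P(j\in J\mid\Omega)=t_j$. For $f\in C_c^\infty(0,\infty)$, put
$$Z(J)=\frac1m\sum_{j\in J}f(\lambda_j)-\int f\,d\mu.$$
By Lemma 2.1(a) and (2.1), every $J$ satisfies
$$\sum_{j\in J}u_\mu(\lambda_j)\le mF+\sum_{j=1}^n(u_\mu(\lambda_j)-F)=m\big(\mathcal E(\mu)+o(1)\big).$$
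Apply Lemma 2.2(a), with $\zeta=\mu$ and $r=q$, to each part of a partition of $J$. Summing and using convexity of the square gives, uniformly,
$$\sum_i\log\Delta(\lambda_{J_i})^2+c_fmq\,Z(J)^2\le mq\big(\mathcal E(\mu)+o(1)\big).$$
By (3.9), the sum of $\prod_{j\in J}\lambda_j^2$ over all $J$ and all partitions is at most
$$\det(I+A)^2(\operatorname{Tr}\psi(A))^m/(q!)^l\le(Cl)^m.$$

Now use Jensen's inequality, first in $J$ and then in $\Omega$, together with $\det(K_q^*K_q)\ge|\det K_{J^*}|^2$. By (3.11)–(3.13),
$$\begin{aligned}
c_fmq\,\mathbb EZ(J)^2&\le\log\sum_Je^{c_fmqZ(J)^2}\,\mathbb E|\det K_J|^2-\mathbb E\log|\det K_{J^*}|^2\\
&\le mq\big(\mathcal E(\mu)-\mathcal E(\mu')+o(1)\big).
\end{aligned}$$
Since $\mathcal E(\mu')$ is arbitrarily close to $\mathcal E(\mu)$, we have $\mathbb EZ(J)^2\to0$. This proves (3.10) for $f\in C_c^\infty(0,\infty)$. By (2.1) and $0\le t_j\le1$, it extends to continuous $f$ with bounded support and $|f(x)|\le Cx$.

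*Step 3: the largest eigenvalues.* It remains to show that $\sum_{\lambda_j>L}\lambda_j^p\,\mathbb E(1-t_j)=o(m)$ for some constant $L$. Take $L\ge4$ so large that, for large $m$, at most $m/8$ eigenvalues exceed $L/2$.

Fix $j$ with $\lambda_j>L$. Fewer than $l/2$ indices $i$ satisfy $0<|i-j|<d$. Multiply $\Omega$ on the right by an isometry with $l'=\lceil l/2\rceil$ columns that annihilates these rows and depends only on them. The other rows remain independent Gaussians, and $t_j$ can only decrease.

Delete the annihilated rows and row $j$, obtaining $A'$ and $\Omega'$. Let $K'$ be their Krylov matrix of depth $q-1$, and let $\Gamma$ be the Gram matrix of $(A'\Omega',(A'-\lambda_jI)K')$. For large $L$ the deleted indices miss $J^*$, for one fixed choice of $\mu'$, so $\Gamma$ is nonsingular almost surely. Let $H$ be the leading $l'\times l'$ block of $\Gamma^{-1}$. The Sherman–Morrison formula and block inversion give
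$$1-t_j=\frac1{1+\lambda_j^2\,g_jHg_j^*},\qquad \det H=\frac{\det(K'^*(A'-\lambda_jI)^2K')}{\det\Gamma}.$$
The row $g_j$ is independent of $H$. Convexity reduces the expectation to the case of one Gaussian entry, so
$$\mathbb E(1-t_j)\le\mathbb E\frac1{1+\lambda_j^2\operatorname{Tr}(H)\,|g_{(1)}|^2}\le\frac C{\lambda_j}\Big(\mathbb E\frac1{\operatorname{Tr}H}\Big)^{1/2}.\tag{3.14}$$

Column operations show that $\det\Gamma$ is unchanged when $A'-\lambda_jI$ is replaced by $A'+I$. By Fischer's inequality and interlacing,
$$\det\Gamma\le\det(I+A)^4\det(\Omega'^*\psi(A')\Omega')\det(K'^*K').\tag{3.15}$$
Interlacing also bounds the numerator of $\det H$ below by $\Pi^2\det(K'^*K')$. Here $\Pi$ is the product of the $(q-1)l'\ge m/4$ smallest numbers $|\lambda_i-\lambda_j|$ over the remaining indices.

At least $m/8$ of these factors have $\lambda_i\le L/2$, and each such factor is at least $\lambda_j/2\ge\sqrt{\lambda_j}$. By (2.2) with $a=1$ and $c\le1$, the product of the other factors is at least $\prod_{k=1}^m(ck/m)^2$. Hence $\Pi^2\ge e^{-Cm}\lambda_j^{m/8}$, with $C$ independent of $L$.

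Enlarge $L$ to absorb the factors $e^{Cm}$. Then $\det H\ge\lambda_j^{m/16}/\det(\Omega'^*\psi(A')\Omega')$. Applying the arithmetic-geometric mean inequality to both determinants gives
$$\mathbb E\frac1{\operatorname{Tr}H}\le\lambda_j^{-q/16}\,\frac{\mathbb E\operatorname{Tr}(\Omega'^*\psi(A')\Omega')}{l'^2}\le Cq\,\lambda_j^{-q/16}.$$
By (3.14), the sum in question is at most $Cm\sqrt q\,L^{p-q/32}=o(m)$. ∎

#### 3.3.4 Power laws

*Proof of Theorem 3.4.* Multiply $A$ by $m^\alpha$ and put $\gamma=1/\alpha$. Every sequence from the class then has profile $\gamma x^{-1-\gamma}$ and is 1-separated. The log-determinant corresponds to $z_m=m^{-\alpha}\to0$.

Comparing the masses of $(x,\infty)$ in Lemma 2.1 gives $w(b)=\gamma b^{-1-\gamma}/M_\gamma$. Hence
$$b_*=M_\gamma^{-\alpha},\qquad \int x^p\,d\rho=M_p\int_0^{b_*}b^pw(b)\,db=\frac{c_{\alpha,p}}{\alpha p-1}.$$
Since $\tau_p\sim m^{1-\alpha p}/(\alpha p-1)$, parts (a)–(c) follow from Theorem 3.1 and Corollary 3.3.

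For (d) we use the standard leave-one-out calculation; compare [8]. Let
$$H_j=\Big(\sum_{i\ne j}\lambda_i^2g_i^*g_i\Big)^{-1},\qquad h_j=g_jH_jg_j^*,\qquad \bar h=\operatorname{Tr}(\Omega^*A^2\Omega)^{-1},$$
so that $1-t_j=1/(1+\lambda_j^2h_j)$. The matrix $H_j^{-1}$ dominates a constant multiple of an $m\times m$ Wishart matrix with $4m$ degrees of freedom. Hence $\mathbb E\bar h\le\mathbb Eh_j\le C$, and $\lambda_1(H_j)\le C/m$ with probability tending to one. Furthermore,
$$\operatorname{Var}(h_j\mid H_j)\le2m\lambda_1(H_j)^2,\qquad 0\le\operatorname{Tr}H_j-\bar h\le\lambda_1(H_j).$$
Thus $h_j-\bar h\to0$ in probability, uniformly in $j$.

Since $\sum t_j=m$ and $\mathbb Et_j\le\min(1,C\lambda_j^2)$, it follows that $\int_0^\infty\bar h/(\bar h+s^{2\alpha})\,ds\to1$ in probability. That is, $\bar h\to h_*=(\sin v/v)^{2\alpha}$.

Inequalities (3.14) and (3.15) also hold with $K'$ absent and $H=H_j$. They give $\mathbb E[1/\operatorname{Tr}H_j]\le C$, and so $\lambda_j\mathbb E(1-t_j)\le C\min(1,\lambda_j)$. By dominated convergence,
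$$\frac1m\sum_j\lambda_j\,\mathbb E(1-t_j)\to\int_0^\infty\frac{s^\alpha\,ds}{s^{2\alpha}+h_*}=\frac{d_\alpha}{\alpha-1}.$$

It remains to find the sign of
$$G(\gamma)=\gamma\log\frac{c_{\alpha,1}}{d_\alpha}=-\log M_\gamma+\log\frac{\sin v}v-\gamma\log\frac{2(1-\gamma)\tan v}\gamma,\qquad v=\frac{\pi\gamma}2.$$
This function extends continuously to $[0,1]$ and vanishes at $0$, $\frac12$ and $1$. By the interpolation remainder formula, it suffices to show that $G'''>0$ on $(0,1)$. The product formulas for the gamma, sine and cosine functions give
$$G'''(\gamma)=16\sum_{k\ge1}\frac{(-1)^{k-1}}{(2\gamma+k)^3}+\sum_{\substack{k\in\mathbb Z\text{ even}\\k\ne0}}\frac{\gamma+3k+2}{(\gamma+k)^3}-\sum_{\substack{k\in\mathbb Z\text{ odd}\\k\ne-1}}\frac{\gamma+3k}{(\gamma+k)^3}.$$

In the last two sums, pair each even $k$ with its odd neighbour farther from zero, and put $y=|\gamma+k|>1$. For $k>0$, the pair is at least $3y^{-2}-3(y+1)^{-2}>0$. For $k<0$, it is at least
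$$\frac3{y^2}-\frac3{(y+1)^2}-\frac2{y^3}=\frac{4y^2-y-2}{y^3(y+1)^2}>0.$$
For $k=-2$, this is at least $1/6$, because $1<y<2$ and
$$6(4y^2-y-2)-y^3(y+1)^2=(2-y)(y^4+4y^3+9y^2-6y-6).$$
Only $k=1$ is unpaired. Keeping two terms of the alternating series, we obtain
$$\begin{aligned}
(\gamma+1)^3G'''&\ge2\Big(1+\frac1{2\gamma+1}\Big)^3-2+\frac{(\gamma+1)^3}6-(\gamma+3)\\
&\ge\frac8{2\gamma+1}+\frac{2\gamma(\gamma+1)}3-(\gamma+3)=\frac{(1-\gamma)(15-4\gamma-4\gamma^2)}{3(2\gamma+1)}>0.\qquad∎
\end{aligned}$$

## 4 Numerical examples

The values below come from the formulas above; no simulations were run.

**Table 1.** Limiting trace error divided by $\sum_{j>m}\lambda_j$, for spaces of dimension $m$.

| $\alpha$ | 1.5 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Deep space, $l=o(m)$: $c_{\alpha,1}$ | 1.13 | 1.23 | 1.38 | 1.48 | $2$ |
| Wide space, $l=m$: $d_\alpha$ | 1.15 | 1.23 | 1.33 | 1.38 | $\pi/2$ |

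The tie at $\alpha=2$ has an exact counterpart in finite dimension. Let $A^{-1}$ be a standard real Wishart matrix of order $n$ with $r\ge n+2$ degrees of freedom. Then $V(x)=\frac12(r+n+1)\log x+\frac1{2x}$, so $x^2V'(x)$ is affine. Also, $\operatorname{range}(K_q)=\operatorname{range}(AX)$ for the queries $X=(\Omega,\dots,A^{q-1}\Omega)$.

For $ql<n$, Theorem 3.5 shows that the compression of $A$ to $\operatorname{range}(K_q)^\perp$ has the spectrum of an inverse Wishart matrix of order $n-ql$ with $r+ql$ degrees of freedom. Therefore
$$\mathbb E[\operatorname{Tr}(A)-\operatorname{Tr}(T)]=\frac{n-ql}{r-n-1+2ql}.$$
The whole law of this error depends on the width and depth only through their product.

## 5 Concluding remarks

For eigenvalues $j^{-\alpha}$, no adaptive choice of queries improves the leading error of the block Krylov estimators among certified estimators. Every block size $o(m)$ is optimal. When $\alpha\le2$, the same Krylov space also gives an asymptotically best approximation of $A$ among all outputs that $m$ products can determine.

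Several questions remain open. For $\alpha>2$, we have not determined the best uncertified approximation, or the best subspace when the products $AQ$ are free. The class (2.3) contains spectra with geometric tails but not exactly geometric spectra. The hard matrices match a prescribed spectrum only to relative accuracy $e^{-\sqrt m}$. Finally, apart from Theorem 3.5, our results are asymptotic and give no rate of convergence.
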